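# Model Reduction by Lie–Hankel Singular Values: Two-Sided Local Error Bounds for Compact Families of Analytic Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the least error with which a linear or nonlinear analytic switched system can be approximated by a model with $r$ states. In every compact analytic family of systems, and on a sufficiently short fixed horizon, this error is comparable to the $(r+1)$st singular value of one finite matrix built from Markov parameters. An explicit two-sided projection achieves the upper bound. The lower bound holds for every time-invariant model whose state depends continuously on the dwell times. The constants depend on the family, but not on its member. If the linearizations at a common equilibrium are uniformly exponentially stable under arbitrary switching, the result holds on the infinite horizon for inputs of a fixed small amplitude, with a locally stable reduced model. We also give an exact rank formula for the least order of a nonlinear system that matches all Markov parameters of a given analytic system up to a given weight.

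## I. Introduction

A switched system consists of finitely many control systems on a common state space, together with an external signal that selects the active one. If the subsystems are linear, it is called a linear switched system (LSS). Model reduction asks for a system with fewer states and almost the same input-output behavior.

Baştuğ, Petreczky, Wisniewski and Leth [1] reduce LSSs by projections that preserve selected Markov parameters. Their method needs neither stability nor matrix inequalities. However, it has no error bound, its two-sided version can break down, and they leave open the horizon on which it is accurate. These issues lead to a more basic question: what do finitely many Markov parameters say about the best possible model of order $r$?

**Contribution of the paper.** We answer this question locally, for all analytic switched systems that are affine in the input. The answer uses the Lie–Hankel matrix $H_d$, whose entries are derivatives of the output along vector fields and their Lie brackets, up to a depth $d$. Let $\mathcal E_r$ be the least worst-case output error of a time-invariant model with $r$ states that depend continuously on the dwell times.

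1. We construct a two-sided projection that never breaks down for $r\le\operatorname{rank}H_d$. On a short horizon $T$, for inputs of amplitude at most one and $d$ large enough, its error is at most $5T\,s_{r+1}(H_d)$, where $s_k$ denotes the $k$th singular value (Theorem 1).
2. No model does better by more than a constant factor. For every compact analytic family, every large $d$ and every small $T$, there is $c>0$ such that
$$c\,s_{r+1}(H_d)\le \mathcal E_r\le 5T\,s_{r+1}(H_d)$$
for all members of the family and all $r$ (Theorem 2).
3. If the linearizations at a common equilibrium are uniformly exponentially stable under arbitrary switching, the same comparison holds for $T=\infty$ and inputs of a fixed small amplitude. The reduced model is locally stable and also satisfies an $L^2$ error bound (Theorem 3).
4. We solve the minimal partial realization problem for analytic systems by a rank formula. The same formula gives the exact exponent of $\mathcal E_r$ as $T\to0$ (Theorem 4).

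The substance of items 2 and 3 is their uniformity. We assume no constant rank over the family, no gap between singular values, and no controllability or observability of a linearization. The horizon and the input amplitude do not shrink as a system approaches one of lower order. On the other hand, $d$, $c$ and the admissible horizon or amplitude depend on the family, and hence on the original order. We do not estimate them.

**Motivation.** For stable linear systems, Hankel singular values tell a designer both how to reduce a model and when further reduction is impossible [2], [3]. We seek one list of numbers with both roles for switched and nonlinear systems. Nonlinear reduced models matter even for LSSs, since for a nonzero initial state they can be much smaller than any LSS (Example 2).

**Related work.** The closest result is Fliess's theorem [4], which identifies the least order of an exact local realization with the rank of the infinite Lie–Hankel matrix. Theorem 2 is a quantitative form of this statement. Minimal partial realizations of linear systems were found by Kalman [5] and Tether [6], and partial realizations of LSSs are studied in [7]. Our rank formula has the shape of the formula in [5], [6] and of the formula for triangular matrix completion [8].

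Balanced truncation of LSSs has an upper error bound when suitable matrix inequalities are solvable [9]. Nonlinear balancing [10], [11] and nonlinear moment matching [12] produce nonlinear reduced models, but to our knowledge without a comparison with the best model of the same order. Upper bounds are known when generalized incremental energy functions exist [13]. They are also known for quadratic-bilinear systems [14], where it is left open whether small truncated Hankel singular values make the Gramian-based bound small. Our singular values are different from those. The lower bounds in [15] concern state approximation on polynomially parametrized manifolds.

Several of our tools are borrowed:

- Petrov–Galerkin projection onto a manifold is standard [16].
- Exponential coordinates with estimates that depend only on structure functions come from [17], [18], and the use of Noetherianity to obtain such functions comes from [19].
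- Lemma 4 is a Bautin ideal argument, as in [20].
- The use of the Borsuk–Ulam theorem for lower bounds comes from [21].
- Weighted scalings of vector fields are classical [22].

**Outline.** Sections II and III fix the notation and the classes of systems and models. Section IV introduces the Lie–Hankel matrix. Section V presents the reduction method, and Section VI proves its optimality up to a constant. Section VII treats the infinite horizon, Section VIII treats partial realizations, and Section IX contains examples. Two lemmas are proved in the Appendix.

## II. Preliminaries: notation and terminology

The set $\mathbb N$ contains $0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. The singular values of $H$ are $s_1(H)\ge s_2(H)\ge\cdots$, with $s_k(H)=0$ for $k>\operatorname{rank}H$.

The Jacobian of a map $\varphi$ is $D\varphi$. A vector field $X$ acts on functions by $X\varphi=D\varphi\,X$, and $\exp(X)$ is its time-one map. The Lie bracket is $[X,X']=DX'\,X-DX\,X'$.

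We use the following known results.

- The local ring of germs of real analytic functions at a point is Noetherian. If $\mathfrak m$ is its maximal ideal, every ideal $\mathfrak a$ satisfies $\bigcap_j(\mathfrak a+\mathfrak m^j)=\mathfrak a$ (Krull).
- A continuous map from a sphere centered at $0\in\mathbb R^{r+1}$ to $\mathbb R^r$ takes equal values at two antipodal points (Borsuk–Ulam).
- For a bounded set of square matrices, let $a_j$ and $b_j$ be the suprema of the norms and of the spectral radii of products of $j$ members. Then $\lim a_j^{1/j}=\limsup b_j^{1/j}$ (Berger–Wang [23]).

## III. Analytic switched systems

**Definition 1 (Switched system).** An *analytic switched system* $\Sigma$ of order $n$ is a system
$$\dot x=f_{\sigma(t)}(x)+\sum_{j=1}^m u_j(t)\,g_{\sigma(t),j}(x),\qquad x(0)=0,\qquad y=h(x).\tag{1}$$
The switching signal $\sigma$ is piecewise constant with values in a finite set $Q$, and the input $u$ is locally integrable. The fields $f_q,g_{q,j}$ and the $\mathbb R^p$-valued map $h$ are real analytic near $0\in\mathbb R^n$.

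A nonzero initial state is moved to $0$ by a translation. Mode-dependent outputs are stacked into one vector, as in the Markov parameters of [1].

Let $\mathcal A=Q\times\{0,\dots,m\}$, and put $X_{(q,0)}=f_q$ and $X_{(q,j)}=g_{q,j}$. Let $X$ be the matrix with columns $X_a$, $a\in\mathcal A$. Then (1) reads
$$\dot x=X(x)\,v(t),\tag{2}$$
where $v\in\mathbb R^{\mathcal A}$ equals $(1,u)$ in the block of the active mode and is zero elsewhere. For $0<\rho\le1$, let $\mathcal U_\rho$ be the set of these vectors with $|u|\le\rho$. It spans $\mathbb R^{\mathcal A}$, and its elements have norm at most $\sqrt2$.

**Definition 2 (Compact family).** A *compact analytic family* consists of systems $\Sigma_\lambda$, where $\lambda$ ranges over a compact subset $\Lambda$ of a Euclidean space, such that $X$ and $h$ are jointly analytic in $(x,\lambda)$ near $\{0\}\times\Lambda$.

For example, all LSSs of given dimensions whose matrices and initial state have norm at most one form such a family. So do all polynomial systems of given dimensions and degree with coefficients in $[-1,1]$.

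A *control sequence* is $\mu=(v_1,t_1)\cdots(v_k,t_k)$ with $v_i\in\mathcal U_\rho$ and $t_i>0$. Its duration is $\sum t_i$, and $y(\mu)$ is the output at the end of the corresponding piecewise constant control.

**Definition 3 (Optimal error).** A *continuous model of order $r$* on the horizon $T$ assigns a state $z(\mu)\in\mathbb R^r$ and an output $\bar y(\mu)\in\mathbb R^p$ to each control sequence of duration at most $T$, subject to two conditions:

1. For fixed $v_1,\dots,v_k$, the state $z(\mu)$ is continuous in $(t_1,\dots,t_k)$.
2. If $z(\mu)=z(\mu')$, then $\bar y(\mu\mu'')=\bar y(\mu'\mu'')$ whenever both concatenations have duration at most $T$.

The *optimal error* is
$$\mathcal E_r(\Sigma;T,\rho)=\inf\ \sup_\mu|y(\mu)-\bar y(\mu)|,$$
where the infimum runs over all such models.

This class contains every time-invariant, locally Lipschitz differential equation with at most $r$ states whose solutions exist on the horizon. Its dependence on the input, its output map and its Lipschitz constants are unrestricted.

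**Problem 1.** Determine $\mathcal E_r$ from finitely many Markov parameters, and construct a model whose error is comparable to $\mathcal E_r$.

## IV. Background on Markov parameters and the Lie–Hankel matrix

For a word $w=a_1\cdots a_k$ over $\mathcal A$, let $X_w=X_{a_1}\cdots X_{a_k}$ be the corresponding differential operator. For the empty word it is the identity. For $k\ge1$, put
$$X_{[w]}=[X_{a_1},[X_{a_2},\dots,[X_{a_{k-1}},X_{a_k}]\cdots]].$$

**Definition 4 (Lie–Hankel matrix).** The *Markov parameters* of $\Sigma$ are the vectors $(X_wh)(0)$. The *Lie–Hankel matrix* $H_d$ has rows indexed by pairs $(w',l)$ with $|w'|\le d$ and $1\le l\le p$, and columns indexed by words $w$ with $1\le|w|\le d$. Its entries are
$$(X_{[w]}X_{w'}h_l)(0).$$

Each entry is an integer combination of components of Markov parameters of length at most $2d$. For an LSS, the nonzero Markov parameters are among the vectors $CA_{q_k}\cdots A_{q_1}x_0$ and the columns of $CA_{q_k}\cdots A_{q_1}B_{q_0}$, as in [1].

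**Definition 5 (Closed frame).** A *frame* of $\Sigma$ consists of an $n\times K$ matrix $Y$ of real analytic vector fields and a column $\varphi$ of real analytic functions, such that
$$X=YE_X,\qquad h=E_h\varphi$$
for constant real matrices $E_X,E_h$ of norm at most one. We put $H(x)=D\varphi(x)Y(x)$ and $H=H(0)$.

The frame is *$\gamma$-closed*, where $\gamma>0$, if the following holds on some complex ball $B=\{|x|<b\}$. The maps $Y$ and $\varphi$ are holomorphic, $\|Y\|\le\gamma b$, and for all $\xi\in\mathbb C^K$,
$$[Y\xi,Y]=Y\,\Gamma_\xi,\qquad D\big(H(x)\xi\big)=\Delta_\xi\,D\varphi.\tag{3}$$
The bracket is taken column by column. The matrices $\Gamma_\xi(x)$ and $\Delta_\xi(x)$ are holomorphic in $x$, linear in $\xi$, real for real arguments, and of norm at most $\gamma|\xi|$.

The *standard frame of depth $d$* consists of the fields $X_{[w]}$ and the functions $X_{w'}h_l$ of Definition 4. Its matrix $H$ is $H_d$.

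**Lemma 1.** *For every compact analytic family there is $d_0$ with the following property. For each $d\ge d_0$ there are $b,\gamma>0$ such that the standard frame of depth $d$ of every member is $\gamma$-closed on $\{|x|<b\}$.*

*Proof.* Fix $\lambda_0\in\Lambda$. Over the ring of analytic germs at $(0,\lambda_0)$, consider the module generated by all $X_{[w]}$ and the module generated by all $D(X_wh_l)$, where $D$ is taken in $x$. Both are finitely generated. Hence there are $d_1\ge1$ and a neighborhood of $(0,\lambda_0)$ on which the generators of length $d_1+1$ are combinations, with analytic coefficients, of those of length at most $d_1$.

The same then holds for all lengths on the same neighborhood. This follows by induction from $[X_a,cX']=(X_ac)X'+c[X_a,X']$ and from the implication
$$DF=\sum_k c_kD\varphi_k\ \Longrightarrow\ D(X_aF)=\sum_k\big((X_ac_k)D\varphi_k+c_kD(X_a\varphi_k)\big).$$

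Cover $\{0\}\times\Lambda$ by finitely many compact sets, each inside such a neighborhood, and let $d_0$ be the largest $d_1$. By the Jacobi identity, a bracket of two frame fields is a constant linear combination of fields $X_{[w]}$. A frame field applied to a frame function is a constant linear combination of functions $X_wh_l$. This gives (3) for every $d\ge d_0$. The finitely many coefficient functions extend holomorphically and boundedly to a small complex ball in $x$, uniformly in $\lambda$. It remains to take $\gamma$ large. ∎

We always take $b$ so small that the family is analytic near $\{|x|\le b\}\times\Lambda$.

A *path* is a solution of $\dot x=Y(x)\xi(t)$ in $B$, and its *length* is $\int|\xi|$. A solution that starts at $0$ and has length $\ell<1/\gamma$ satisfies $|x|\le\gamma b\ell$, so it stays in $B$. We write $\operatorname{Exp}_x(\xi)=\exp(Y\xi)(x)$.

**Lemma 2 (Transport).** *Let the frame be $\gamma$-closed.*

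*(a) Let a path of length $\ell$ lead from $x$ to $x'$, and let $\Psi$ be the flow of its differential equation. There are matrices $P,R$ such that $P^{\pm1}$ and $R^{\pm1}$ are within $e^{\gamma\ell}-1$ of the identity and*
$$Y(x')=D\Psi(x)Y(x)P,\qquad D\varphi(x')D\Psi(x)=R\,D\varphi(x).\tag{4}$$
*In particular, $H(x')=RH(x)P$.*

*(b) Suppose that $\operatorname{Exp}_x(s\xi)\in B$ for $0\le s\le1$. There are matrices $J,\bar R$ within $e^{\gamma|\xi|}-1$ of the identity such that*
$$D\operatorname{Exp}_x(\xi)=Y(\operatorname{Exp}_x\xi)\,J,\qquad \varphi(\operatorname{Exp}_x\xi)-\varphi(x)=\bar R\,H(x)\xi.\tag{5}$$

*These matrices are real for real data. They depend holomorphically on the values of a piecewise constant $\xi$.*

*Proof.* (a) Let $F(t)$ be the Jacobian at $x$ of the flow up to time $t$. The variational equation and (3) give, along the path,
$$\tfrac{d}{dt}(F^{-1}Y)=F^{-1}[Y\xi,Y]=(F^{-1}Y)\Gamma_\xi,\qquad \tfrac{d}{dt}(D\varphi\,F)=\Delta_\xi\,(D\varphi\,F).\tag{6}$$
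Thus (4) holds with the solutions of $\dot P=P\Gamma_\xi$ and $\dot R=\Delta_\xi R$ that start at the identity. Gronwall's inequality gives the estimates.

(b) Put $x_s=\operatorname{Exp}_x(s\xi)$. Let $P_s$ belong to the segment from $x_s$ to $x_1$, and let $R_s$ belong to the segment from $x$ to $x_s$. By variation of constants and (4),
$$D\operatorname{Exp}_x(\xi)=\int_0^1D\exp((1-s)Y\xi)(x_s)\,Y(x_s)\,ds=Y(x_1)\int_0^1P_s^{-1}ds.$$
The field $Y\xi$ is invariant under its own flow. Therefore $\frac{d}{ds}\varphi(x_s)=R_sH(x)\xi$, and we take $\bar R=\int_0^1R_s\,ds$. The last assertions follow from the differential equations for $P$ and $R$. ∎

Along short paths, $H(x)$ thus changes only by multiplication with matrices close to the identity. Each singular value, however small, changes by a bounded factor.

## V. Model reduction by two-sided projection

**Algorithm 1 (Reduction of order $r$).**

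*Inputs:* a closed frame of $\Sigma$ and an integer $0\le r\le\operatorname{rank}H$.

1. By a singular value decomposition, write $H=W^{\mathsf T}SV^{\mathsf T}+H'$. Here $S=\operatorname{diag}(s_1,\dots,s_r)$, $WW^{\mathsf T}=V^{\mathsf T}V=I_r$, $WH'=0$, $H'V=0$ and $\|H'\|=s_{r+1}$.
2. Put $\psi(z)=\operatorname{Exp}_0(Vz)$.
3. Return the system $\bar\Sigma_r$ given by $\dot z=\bar X(z)v$, $z(0)=0$, $\bar y=h(\psi(z))$, where
$$\bar X(z)=\big(W\,D\varphi(\psi(z))\,D\psi(z)\big)^{-1}\,W\,D\varphi(\psi(z))\,X(\psi(z)).\tag{7}$$

For $r=0$, the model has the constant output $h(0)$. The next lemma shows that the inverse in (7) exists on a ball whose size does not depend on the singular values.

**Lemma 3.** *Let $L,G$ be complex matrices with $\|L-W\|\le\frac15$ and $\|G-V\|\le\frac15$. Then $LHG$ is invertible, and $\Pi=(LHG)^{-1}LH$ satisfies*
$$\|\Pi\|\le\tfrac53,\qquad\|H(I-G\Pi)\|\le\tfrac53\,s_{r+1}.$$

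*Proof.* The matrix $LW^{\mathsf T}=I+(L-W)W^{\mathsf T}$ has an inverse of norm at most $\frac54$. Since $WH'=0$,
$$LH=(LW^{\mathsf T})\,S\,(V^{\mathsf T}+\Xi),\qquad \Xi=S^{-1}(LW^{\mathsf T})^{-1}(L-W)H'.$$
Here $\|S\Xi\|\le s_{r+1}/4$, $\|\Xi\|\le\frac14$ and $\Xi V=0$. Consequently
$$(V^{\mathsf T}+\Xi)G=I+(V^{\mathsf T}+\Xi)(G-V)$$
is within $\frac14$ of $I$. Hence $LHG$ is invertible and
$$\Pi=\big((V^{\mathsf T}+\Xi)G\big)^{-1}(V^{\mathsf T}+\Xi),\qquad\|\Pi\|\le\tfrac43\cdot\tfrac54=\tfrac53.$$

Put $H''=H'-W^{\mathsf T}S\Xi$. Then $H=W^{\mathsf T}S(V^{\mathsf T}+\Xi)+H''$, with $H''V=0$ and $\|H''\|\le\frac54s_{r+1}$. Since $(V^{\mathsf T}+\Xi)(I-G\Pi)=0$, we obtain
$$H(I-G\Pi)=H''\big(I-(G-V)\Pi\big).$$
Its norm is at most $\frac54\cdot\frac43\,s_{r+1}$. ∎

**Theorem 1 (A priori error bound).** *Let the frame be $\gamma$-closed, and let $r\le\operatorname{rank}H$. Then $\bar\Sigma_r$ is an analytic switched system on the ball $|z|<1/(12\gamma)$. For every $v:[0,t]\to\mathbb R^{\mathcal A}$ with $\int_0^t|v|\le1/(25\gamma)$, both responses exist and*
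$$|y(t)-\bar y(t)|\le3\,s_{r+1}(H)\int_0^t|v|.$$

*Proof.* Let $z$ be complex with $|z|<1/(12\gamma)$. Take $P,R,J$ from Lemma 2 for the path from $0$ to $x=\psi(z)$. Then $H(x)=RHP$ and $D\psi=Y(x)JV$.

Put $L=WR$ and $G=PJV$. Lemma 3 applies because $e^{1/6}<\frac65$. The matrix inverted in (7) is $LHG$, and $\bar X=\Pi PE_X$. The residual
$$\operatorname{Res}(z)=X(\psi(z))-D\psi(z)\bar X(z)$$
satisfies $D\varphi(x)\operatorname{Res}(z)=RH(I-G\Pi)PE_X$. Thus both of the following functions are holomorphic on the ball, and
$$\|\bar X(z)\|\le2,\qquad\|D\varphi(\psi(z))\operatorname{Res}(z)\|\le2s_{r+1}.\tag{8}$$
The first bound gives $|z|\le2/(25\gamma)<1/(12\gamma)$ on $[0,t]$.

Let $\Psi_{t,\tau}$ be the flow of (2) from time $\tau$ to time $t$, and put $\bar x=\psi(z)$. The function $\tau\mapsto h(\Psi_{t,\tau}(\bar x(\tau)))$ is well defined, because the paths involved have total length below $1/\gamma$. It equals $y(t)$ at $\tau=0$ and $\bar y(t)$ at $\tau=t$. Differentiating it and using $\partial_\tau\Psi_{t,\tau}=-D\Psi_{t,\tau}\,Xv(\tau)$ gives
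$$y(t)-\bar y(t)=E_h\int_0^tD(\varphi\circ\Psi_{t,\tau})(\bar x(\tau))\,\operatorname{Res}(z(\tau))\,v(\tau)\,d\tau.\tag{9}$$
By (4) and (8), the integrand has norm at most $2e^{1/25}s_{r+1}|v(\tau)|$. ∎

**Corollary 1.** *If $\Sigma$ is an LSS with zero initial state and the frame is standard, then $\bar\Sigma_r$ is an LSS.*

*Proof.* Each field $X_{[w]}$ is linear or constant. The linear fields give zero columns of $H$, and hence zero rows of $V=H^{\mathsf T}W^{\mathsf T}S^{-1}$. Therefore $\psi(z)=Y(0)Vz$. Moreover, $D\varphi$ is constant. So (7) is the linear projection with trial matrix $Y(0)V$ and test matrix $WD\varphi$. ∎

In this case the algorithm is a two-sided projection of the form used in [1], with different subspaces. The product of the test and trial matrices is $S$, so the rank condition needed there holds automatically.

## VI. Optimality of the reduced model

**Theorem 2 (Two-sided bound).** *Consider a compact analytic family. Let $d\ge d_0$ and $\gamma$ be as in Lemma 1, and put $T_0=1/(50\gamma)$. For every $T\in(0,T_0]$ and $\rho\in(0,1]$ there is $c>0$ such that*
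$$c\,s_{r+1}(H_d(\lambda))\le\mathcal E_r(\Sigma_\lambda;T,\rho)\le5T\,s_{r+1}(H_d(\lambda))$$
*for all $\lambda\in\Lambda$ and $r\in\mathbb N$. Algorithm 1, with order $\min(r,\operatorname{rank}H_d(\lambda))$, satisfies the upper bound.*

For the lower bound we construct a sphere of control sequences whose antipodal points are distinguished by later outputs. We need to bound Taylor coefficients by values at positive dwell times, uniformly in parameters.

**Lemma 4.** *Let $F(t,\pi)$ be a vector-valued function that is analytic near $\{0\}\times\mathcal P$, where $t\in\mathbb R^k$ and $\mathcal P$ is a compact subset of a Euclidean space. Write $F=\sum_\beta F_\beta(\pi)t^\beta$. There is $\tau_0>0$ such that, for each $\tau\in(0,\tau_0]$ and each multi-index $\beta$, there is $C$ with*
$$|F_\beta(\pi)|\le C\max_{t\in[\tau,2\tau]^k}|F(t,\pi)|\qquad\text{for all }\pi\in\mathcal P.$$

*Proof.* See the Appendix.

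*Proof of Theorem 2.* The upper bound follows from Theorem 1 and $|v|\le\sqrt2$. For the lower bound we may assume $s_{r+1}>0$, so that $\kappa=r+1\le n$. All constants below, including those in $O(\cdot)$, are independent of $\lambda$ and of the model. There are only finitely many values of $\kappa$ to consider.

Choose a basis of $\mathbb R^{\mathcal A}$ in $\mathcal U_\rho$, and call the corresponding fields $Xv$ *basic*. Repeat this basis periodically to obtain $v_1,\dots,v_k$, where $k=2nd|\mathcal A|$. Every list of at most $2nd$ basis vectors is a subsequence of $v_1,\dots,v_k$. For small $\theta\in\mathbb R^k$, put
$$\Psi_\theta=\exp(\theta_kXv_k)\circ\cdots\circ\exp(\theta_1Xv_1),\qquad x(\theta)=\Psi_\theta(0).$$
If all $\theta_i$ are positive, let $\mu_\theta=(v_1,\theta_1)\cdots(v_k,\theta_k)$. Fix $\tau>0$ with $5k\tau\le T$, small enough for the applications of Lemma 4 in Steps 1 and 2.

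*Step 1: later outputs determine $\varphi$.* For $i_1<\dots<i_j$, the derivative of $h(\Psi_tx)$ with respect to $t_{i_1},\dots,t_{i_j}$ at $t=0$ is $(Xv_{i_1})\cdots(Xv_{i_j})h(x)$. Each $X_a$ is a fixed combination of basic fields. Hence each component of $\varphi(x)$ is a fixed combination of Taylor coefficients of $h(\Psi_tx)$.

Apply Lemma 4 to $h(\Psi_tx)-h(\Psi_tx')$, with parameters $(x,x',\lambda)$. For real $x,x'$ of norm at most $b/2$, this gives
$$|\varphi(x)-\varphi(x')|\le C\max_{t\in[\tau,2\tau]^k}|h(\Psi_tx)-h(\Psi_tx')|.\tag{10}$$

*Step 2: dwell times excite all bracket directions.* Put $Z(\theta)=D\Psi_\theta(0)^{-1}Dx(\theta)$. Its $i$th column is
$$Z_i(\theta)=D\Psi_{\theta'}(0)^{-1}X(\Psi_{\theta'}(0))\,v_i,\qquad\theta'=(\theta_1,\dots,\theta_{i-1},0,\dots,0).\tag{11}$$
We claim that for every real $\kappa\times n$ matrix $\Omega$ and every set $\mathcal J$ of $\kappa$ columns,
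$$|\det\Omega Y_{\mathcal J}(0)|\le C\max_{|\mathcal I|=\kappa}\ \max_{\theta\in[\tau,2\tau]^k}|\det\Omega Z_{\mathcal I}(\theta)|.\tag{12}$$

By homogeneity we may assume $\|\Omega\|\le1$. Apply Lemma 4 to the vector of maximal minors of $\Omega Z(\theta)$, with parameters $(\Omega,\lambda)$. It then suffices to show that the determinant on the left of (12) is a fixed combination of Taylor coefficients of these minors. By multilinearity, we may replace the columns of $Y_{\mathcal J}$ by brackets $[X^1,[X^2,\dots,[X^{j-1},X^j]\cdots]]$ of basic fields, with $j\le d$.

For such a bracket, consider the block of fields and times
$$(X^1,t_1)\cdots(X^{j-1},t_{j-1})\,(X^j,0)\,(X^{j-1},-t_{j-1})\cdots(X^1,-t_1).$$
Its total flow is the identity. By (11), the column of $Z$ at its middle position is the pull-back of $X^j$ by the first $j-1$ flows, evaluated at $0$. The derivative of this column with respect to $t_1,\dots,t_{j-1}$ at zero is the value of the bracket at $0$.

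Place $\kappa$ such blocks, with separate time variables, one after another as a subsequence of $v_1,\dots,v_k$. Set all other times to zero. This is a fixed linear substitution for $\theta$. Each middle column depends only on the variables of its own block. Hence the mixed derivative of the corresponding minor in all these variables is the required determinant, which proves (12). Negative times are used only to identify Taylor coefficients.

*Step 3: choice of the dwell times.* Let $P(\theta)$ be the matrix of Lemma 2(a) for the path from $0$ to $x(\theta)$. Let $U(\theta)$ have the columns $P(\theta')E_Xv_i$, with $\theta'$ as in (11). By (4),
$$Z(\theta)=Y(0)U(\theta),\qquad Dx(\theta)=Y(x(\theta))\,P(\theta)^{-1}U(\theta).\tag{13}$$
The matrices $P^{\pm1}$ and $U$ are holomorphic and uniformly bounded for $\sum|\theta_i|<1/(2\gamma)$. By Cauchy's estimates, they are uniformly Lipschitz on $[0,3\tau]^k$.

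Now let $W,S,V$ be the factors in step 1 of Algorithm 1 for the order $\kappa$. Put $\Omega=S^{-1}WD\varphi(0)$, so that $\Omega Y(0)=V^{\mathsf T}$. By the Cauchy–Binet formula, the squares of the maximal minors of $V^{\mathsf T}$ sum to one. Thus (12) and (13) provide $\mathcal I$ and $\theta_0\in[\tau,2\tau]^k$ for which $|\det V^{\mathsf T}U_{\mathcal I}(\theta_0)|$ is at least a positive constant. Since $U$ is bounded, there is a constant $c_1>0$ with
$$|V^{\mathsf T}U(\theta_0)\eta|\ge c_1|\eta|\qquad\text{for all }\eta\in\mathbb R^k\text{ supported on }\mathcal I.\tag{14}$$

*Step 4: antipodal points are separated.* Let $\eta$ be supported on $\mathcal I$ with $|\eta|=\epsilon<\tau$, and put $x_\pm=x(\theta_0\pm\eta)$. By (13), the curve $s\mapsto x(\theta_0+s\eta)$, $-1\le s\le1$, solves $dx/ds=Y(x)\zeta(s)$ with
$$\zeta(s)=P(\theta_0)^{-1}U(\theta_0)\eta+O(\epsilon^2).$$

Let $J(\xi)$ be the matrix in (5) for the base point $x_-$. For small $\epsilon$, the equation
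$$d\xi/ds=J(\xi)^{-1}\zeta(s),\qquad\xi(-1)=0,$$
has a solution of size $O(\epsilon)$ on $[-1,1]$. By (5), $\operatorname{Exp}_{x_-}(\xi(s))$ solves the same initial value problem as the curve. Hence $x_+=\operatorname{Exp}_{x_-}(\xi(1))$, where
$$\xi(1)=2P(\theta_0)^{-1}U(\theta_0)\eta+O(\epsilon^2).$$

Both parts of Lemma 2 now give the exact identity
$$\varphi(x_+)-\varphi(x_-)=\bar RR\,H\xi_*,\qquad\xi_*=P(\theta_0-\eta)\,\xi(1)=2U(\theta_0)\eta+O(\epsilon^2).$$
For small $\epsilon$ we have $\|(\bar RR)^{-1}\|\le2$. Also $|H\xi_*|\ge s_{r+1}|V^{\mathsf T}\xi_*|$. By (14),
$$|\varphi(x_+)-\varphi(x_-)|\ge\tfrac12s_{r+1}\big(2c_1\epsilon-O(\epsilon^2)\big)\ge\tfrac12c_1\epsilon\,s_{r+1}\tag{15}$$
for a fixed small $\epsilon$. The quadratic remainder occurs inside the argument of $H$, which is why $\epsilon$ does not depend on $s_{r+1}$.

*Step 5: conclusion.* Take any continuous model of order $r$. The map $\eta\mapsto z(\mu_{\theta_0+\eta})$ is continuous from the sphere $|\eta|=\epsilon$ in $\mathbb R^{\mathcal I}\cong\mathbb R^{r+1}$ to $\mathbb R^r$. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm\eta$.

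For every $t\in[\tau,2\tau]^k$, the two sequences $\mu_{\theta_0\pm\eta}\,\mu_t$ have duration at most $T$, and the model gives them equal outputs. By (10) and (15), for some such $t$ their true outputs differ by at least a constant times $s_{r+1}$. On one of the two sequences, the error is at least half this difference. ∎

## VII. Model reduction on the infinite horizon

In this section we assume that $f_q(0)=0$ for all $q$ and $\lambda$. We put $A_q=Df_q(0)$ and assume that there are $C_0,\alpha_0>0$ such that the transition matrices of $\dot x=A_\sigma x$ satisfy
$$\|\Phi_\sigma(t)\|\le C_0e^{-\alpha_0t}\qquad\text{for all }\sigma,\ \lambda\text{ and }t\ge0.\tag{16}$$
No common quadratic Lyapunov function is required.

**Theorem 3 (Stable systems).** *Consider a compact analytic family that satisfies these assumptions, and let $d\ge d_0$. There are $\rho_0\in(0,1]$ and $C,\alpha>0$ with the following property. For every $\lambda$ and $r$ there is $r'\le r$ such that $\bar\Sigma_{r'}$ is locally exponentially stable under arbitrary switching and*
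$$|y(t)-\bar y(t)|\le C\,s_{r+1}(H_d(\lambda))\int_0^te^{-\alpha(t-\tau)}|u(\tau)|\,d\tau\tag{17}$$
*for all $t\ge0$, all $\sigma$ and all inputs with $\|u\|_\infty\le\rho_0$.*

*In particular, for these inputs $\|y-\bar y\|\le(C/\alpha)\,s_{r+1}\|u\|$ in the $L^2$ and $L^\infty$ norms. For each fixed $\rho\in(0,\rho_0]$, the error $\mathcal E_r(\Sigma_\lambda;\infty,\rho)$ lies between two positive constant multiples of $s_{r+1}(H_d(\lambda))$, uniformly in $\lambda$ and $r$.*

A tuple of matrices $(F_q)$ is a *subquotient* of $(A_q)$ if it represents the maps induced on the quotient of two nested common invariant subspaces.

**Lemma 5.** *There are $C_1,\alpha_1>0$, independent of $\lambda$, such that every subquotient of $(A_q)$ with $\|F_q\|\le\gamma$ has transition matrices of norm at most $C_1e^{-\alpha_1t}$.*

*Proof.* See the Appendix.

We also use a standard consequence of Gronwall's inequality. Suppose that $(F_q)$ has transition matrices bounded by $C_1e^{-\alpha_1t}$, and that
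$$|\dot w-F_\sigma w|\le\tfrac{\alpha_1}{2C_1}|w|+a(t).$$
Then
$$|w(t)|\le C_1e^{-\alpha_1t/2}|w(0)|+C_1\int_0^te^{-\alpha_1(t-\tau)/2}a(\tau)\,d\tau.\tag{18}$$
By the usual continuation argument, this also covers a remainder $O(|w|^2)$, provided that $w(0)$ and $\sup a$ are small.

*Proof of Theorem 3.* We may assume $r\le r_0=\operatorname{rank}H$. Let $\Gamma_q,\Delta_q$ be the matrices in (3) at $x=0$ for the frame field $f_q$. Since $f_q(0)=0$,
$$A_qY(0)=-Y(0)\Gamma_q,\qquad D\varphi(0)A_q=\Delta_qD\varphi(0).\tag{19}$$
Thus $\operatorname{im}Y(0)$ and $\ker D\varphi(0)$ are invariant under every $A_q$.

*Step 1: stability of the reduced model.* Write $H=W_0^{\mathsf T}S_0V_0^{\mathsf T}$, using all $r_0$ nonzero singular values, and put
$$\hat A_q=S_0^{-1}W_0\,D\varphi(0)\,A_q\,Y(0)V_0.$$
This is the subquotient on $\operatorname{im}Y(0)/(\operatorname{im}Y(0)\cap\ker D\varphi(0))$, in the basis $Y(0)V_0$. By (19),
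$$\hat A_q=-V_0^{\mathsf T}\Gamma_qV_0,\qquad S_0\hat A_qS_0^{-1}=W_0\Delta_qW_0^{\mathsf T}.\tag{20}$$
Both matrices have norm at most $\gamma$. In particular, Lemma 5 applies to $(\hat A_q)$.

Fix $\delta\in(0,1)$ with $\gamma\delta\le\alpha_1/(2C_1)$. Let $r'$ be the largest $j\in\{1,\dots,r\}$ with $s_{j+1}\le\delta s_j$, or $0$ if there is none. Then
$$s_{r'+1}\le\delta^{-n}s_{r+1}.\tag{21}$$

Partition $\hat A_q$ after $r'$ rows and columns. By the second identity in (20), its upper right block has norm at most $\gamma\delta$. By (18), setting this block to zero preserves uniform exponential stability. The resulting matrices are block triangular, so their upper left blocks $\hat A_q^{11}$ are uniformly exponentially stable as well.

By (7), $\hat A_q^{11}$ is the linearization at $0$ of the drift of $\bar\Sigma_{r'}$ in mode $q$. By (8) and Cauchy's estimates,
$$\dot z=\hat A_\sigma^{11}z+O(|z|^2)+O(|u|)$$
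with uniform constants. This proves local exponential stability. For small $\rho_0$, it also gives a uniform $\alpha_2>0$ with
$$|z(t)|\le C\int_0^te^{-\alpha_2(t-\tau)}|u(\tau)|\,d\tau=O(\rho_0).\tag{22}$$
The drift columns of the residual vanish at $z=0$. Hence (8) and the Schwarz lemma give
$$|D\varphi(\psi(z))\operatorname{Res}(z)\,v|\le C\,s_{r'+1}\,(|z|+|u|).\tag{23}$$

*Step 2: trajectories remain joined to $0$ by short paths.* Let the columns of $V_1$ be an orthonormal basis of $(\ker Y(0))^\perp$, so that $Y(0)=Y(0)V_1V_1^{\mathsf T}$. For $|\zeta|<1/(12\gamma)$, put $\chi(\zeta)=\operatorname{Exp}_0(V_1\zeta)$. With $P,J$ from Lemma 2, define
$$\check X(\zeta)=(V_1^{\mathsf T}PJV_1)^{-1}V_1^{\mathsf T}PE_X.$$
This matrix is holomorphic and has norm at most $2$. By (4) and (5), $D\chi\,\check X=X\circ\chi$. Thus $\chi$ maps solutions of $\dot\zeta=\check X(\zeta)v$ to solutions of (2).

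The drift columns of $\check X$ vanish at $0$. By (19), their linearizations are $-V_1^{\mathsf T}\Gamma_qV_1$, and these represent the restrictions of the $A_q$ to $\operatorname{im}Y(0)$. Lemma 5, Cauchy's estimates and (18) show that a solution $\zeta$ that starts at size $O(\rho_0)$ remains of size $O(\rho_0)$.

Since $\operatorname{im}V\subseteq(\ker H)^\perp\subseteq\operatorname{im}V_1$, we have $\psi(z)=\chi(V_1^{\mathsf T}Vz)$. Therefore each trajectory $x(t)=\Psi_{t,\tau}(\bar x(\tau))$ exists for all $t\ge\tau$, and each of its points is joined to $0$ by a path of length $O(\rho_0)$. In particular, (9) holds for all $t$.

*Step 3: decay of the kernel in (9).* Along such a trajectory, fix a vector $w$ and put
$$\omega(t)=D(\varphi\circ\Psi_{t,\tau})(\bar x(\tau))\,w.$$
By (6) and Step 2, $\dot\omega=(\Delta_\sigma+O(\rho_0))\,\omega$.

Let $\mathcal O=\operatorname{im}D\varphi(0)$. By (19), $\mathcal O$ is invariant under the $\Delta_q$, and their restrictions to $\mathcal O$ form a subquotient of $(A_q)$ of norm at most $\gamma$. By Step 2 and (4),
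$$\omega(t)\in\operatorname{im}D\varphi(x(t))=R\,\mathcal O,\qquad\|R^{-1}-I\|=O(\rho_0).$$
So the orthogonal projection $\omega_0$ of $\omega$ onto $\mathcal O$ satisfies $|\omega-\omega_0|=O(\rho_0)|\omega|$. For small $\rho_0$ it follows that
$$|\omega|\le2|\omega_0|,\qquad\dot\omega_0=\Delta_\sigma\omega_0+O(\rho_0|\omega_0|).$$
Lemma 5 and (18) now give
$$|\omega(t)|\le2C_1e^{-\alpha_1(t-\tau)/2}\,|D\varphi(\bar x(\tau))\,w|.$$

Insert this estimate into (9), and use (21)–(23). This proves (17) for any $0<\alpha<\min(\alpha_1/2,\alpha_2)$. The norm bounds follow from Young's inequality. The lower bound on $\mathcal E_r$ follows by restricting a model to the horizon $T_0$ and applying Theorem 2. ∎

## VIII. Model reduction by minimal $N$-partial realizations

The nice selections of [1] allow the user to favor some modes over others. Here we do this with weights. Give each letter $a\in\mathcal A$ a weight $\operatorname{wt}(a)\in\mathbb N$, and let the weight of a word be the sum of the weights of its letters.

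**Definition 6 ($N$-partial realization).** A system of the form (1) with $C^\infty$ data is an *$N$-partial realization* of $\Sigma$ if it has the same Markov parameters as $\Sigma$ for all words of weight at most $N$.

Let $H^{i,j}$ be the matrix with entries $(X_{[w]}X_{w'}h_l)(0)$, where $\operatorname{wt}(w)\le i$ and $\operatorname{wt}(w')\le j$. It may be infinite or empty, but its rank is at most $n$. Put
$$n_N=\sum_{i=0}^{N}\operatorname{rank}H^{i,N-i}-\sum_{i=0}^{N-1}\operatorname{rank}H^{i,N-1-i},\qquad\nu_k=\inf\{N:n_N\ge k\}.\tag{24}$$
Let $\Sigma^\varepsilon$ be the system with the fields $\varepsilon^{\operatorname{wt}(a)}X_a$ and the output $h$. We use the convention $\varepsilon^\infty=0$.

**Theorem 4 (Minimal moment matching).** *Let $\Sigma$ be an analytic switched system.*

1. *The least order of an $N$-partial realization of $\Sigma$ is $n_N$. Algorithm 1, applied to a suitable frame, returns an analytic one of this order.*
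2. *For every sufficiently small $T>0$ and every $\rho\in(0,1]$, there are $c,C>0$ such that*
$$c\,\varepsilon^{\nu_{r+1}}\le\mathcal E_r(\Sigma^\varepsilon;T,\rho)\le C\,\varepsilon^{\nu_{r+1}}\qquad\text{for all }r\in\mathbb N\text{ and }0<\varepsilon\le1.$$

*Proof.* The systems $\Sigma^\varepsilon$, $0\le\varepsilon\le1$, form a compact analytic family. The spans of the vectors $X_{[w]}(0)$ of weight at most $i$ form a chain with finitely many distinct members. So do the spans of the covectors $D(X_{w'}h_l)(0)$ of weight at most $j$. Choose $d\ge d_0$ so large that, for all $i$ and $j$, words of length at most $d$ suffice to span them.

Order the rows and columns of $H_d$ by increasing weight. Each $H^{i,j}$ then has the rank of the corresponding leading submatrix of $H_d$. Gaussian elimination gives an invertible lower triangular $T_1$ and an invertible upper triangular $T_2$ such that $M=T_1H_dT_2$ is a zero-one matrix with at most one $1$ in each row and column. This operation preserves the ranks of leading submatrices.

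Consider a $1$ of $M$ with column weight $i$ and row weight $j$, and call $i+j$ its *level*. It contributes $\max(N+1-i-j,0)$ to the first sum in (24) and $\max(N-i-j,0)$ to the second. Hence $n_N$ counts the ones of level at most $N$, and the finite numbers $\nu_1\le\nu_2\le\cdots$ are the levels. In particular, $n_N\le n$.

This counting argument also applies to $C^\infty$ systems. Since $n_N$ depends only on Markov parameters of weight at most $N$, every $N$-partial realization has order at least $n_N$.

Let $\Theta$ and $\Theta'$ be the diagonal matrices whose entries are $\varepsilon$ raised to the column weights and the row weights, respectively. The standard frame of $\Sigma^\varepsilon$ is $(Y\Theta,\Theta'\varphi)$. By triangularity, the matrices $\Theta^{-1}T_2^{\pm1}\Theta$ and $\Theta'T_1^{\pm1}\Theta'^{-1}$ are bounded for $0<\varepsilon\le1$. So the singular values of $\Theta'H_d\Theta$ are comparable to those of $\Theta'M\Theta$, which are $\varepsilon^{\nu_k}$. Theorem 2 now proves part 2.

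It remains to construct the partial realization. Consider
$$\big(C_2\,YT_2\Theta,\ \ C_2\,\Theta'T_1\varphi\big).\tag{25}$$
This pair is obtained from the standard frame of $\Sigma^\varepsilon$ by constant matrices that are uniformly bounded together with their inverses. For a large constant $C_2$ it is therefore a frame of $\Sigma^\varepsilon$, and it is $\gamma'$-closed with $\gamma'$ independent of $\varepsilon$. Its matrix is $C_2^2\,\Theta'M\Theta$.

Let $r=n_N$. For every $\varepsilon$, we can take $W$ and $V$ in Algorithm 1 to be the same coordinate selections, namely the rows and columns of the ones of level at most $N$. Let $\bar\Sigma$ be the result for $\varepsilon=1$. Changing $\varepsilon$ rescales the arguments of $\psi$ and the components of $W\varphi$, and the latter scaling cancels in (7). Hence the result for general $\varepsilon$ is $\bar\Sigma^\varepsilon$, up to a diagonal change of coordinates.

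By Theorem 1, the outputs of $\Sigma^\varepsilon$ and $\bar\Sigma^\varepsilon$ differ by $O(\varepsilon^{N+1})$ for every control with $\int|v|\le1/(25\gamma')$. Given a word $w=a_1\cdots a_k$, let $v$ equal the unit vectors of $a_1,\dots,a_k$ for small positive times $t_1,\dots,t_k$. The output difference is analytic in $(t,\varepsilon)$ near zero, so its coefficients of $\varepsilon^0,\dots,\varepsilon^N$ vanish identically in $t$. Its coefficient of $\varepsilon^{\operatorname{wt}(w)}t_1\cdots t_k$ is the difference between the two Markov parameters of $w$. Thus $\bar\Sigma$ is an $N$-partial realization. ∎

**Corollary 2 (Optimal short-horizon accuracy).** *Give every letter the weight one, and fix $\rho$. For all sufficiently small $T$, the error $\mathcal E_r(\Sigma;T,\rho)$ lies between two positive constant multiples of $T^{\nu_{r+1}}$.*

*Proof.* After rescaling time, $\Sigma^\varepsilon$ on a fixed horizon $T_0$ is $\Sigma$ on the horizon $\varepsilon T_0$. ∎

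If $\nu_{r+1}$ is finite, the longest horizon on which $r$ states can achieve a small error $\delta$ is therefore of order $\delta^{1/\nu_{r+1}}$. This holds even if the model is redesigned for every $\delta$.

**Remark 1.** For a linear system with zero initial state and unit weights, (24) is the Kalman–Tether formula [5], [6]. If all weights are zero, $n_0$ is Fliess's Lie rank [4]. If the drifts have weight zero and the input fields have weight one, $n_N$ is the least order of an analytic system with the same local Volterra kernels up to order $N$.

## IX. Examples

**Example 1.** For $|\lambda|\le1$, consider the system with one mode
$$\dot x_1=-x_1+u,\qquad\dot x_2=-x_2+x_1^2,\qquad y=x_1+\lambda x_2.$$
Its linearization has minimal order one, and deleting $x_2$ causes an error of order $|\lambda|$. Neither fact identifies the best error of a model with one state.

Write $f$ for the drift and $g$ for the input field. Since $gh=1$ and $fh=-h+\lambda x_1^2$, each frame function is the sum of a multiple of $h$, a constant, and $\lambda$ times a polynomial in $x_1$. Each row of $D\varphi(0)$ is thus a fixed combination of $(1,\lambda)$ and $(\lambda,0)$. So all $2\times2$ minors of $H_d$ are $O(\lambda^2)$.

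For $d\ge3$, the rows $h,\ gfh$ and the columns $g,\ [g,[g,f]]$ give the submatrix
$$\begin{pmatrix}1&2\lambda\\2\lambda&0\end{pmatrix}.$$
Hence $s_1(H_d)$ is comparable to $1$ and $s_2(H_d)$ is comparable to $\lambda^2$. By Theorem 3, for inputs of a fixed small amplitude, the optimal infinite-horizon error with one state is of order exactly $\lambda^2$.

**Example 2.** Consider an LSS without inputs and with two diagonal matrices $A_1,A_2$. Suppose that $A_1$ has distinct eigenvalues and that all entries of $x_0$ and of the output row equal one. This LSS is span-reachable and observable, so no equivalent LSS has fewer than $n$ states.

However, all brackets of length at least two vanish, so $s_3(H_d)=0$ and $\mathcal E_2=0$. The two states can be taken to be the total times spent in the two modes. Thus, for a nonzero initial state, Theorem 2 would be false if only LSSs were allowed as reduced models.

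## X. Conclusion

In a compact analytic family of switched systems, one finite matrix of Markov parameters determines the optimal reduction error up to constants, and a two-sided projection achieves that error up to a constant. This holds on a fixed short horizon. Near a common equilibrium whose linearization is uniformly stable under arbitrary switching, it holds on the infinite horizon for inputs of a fixed small amplitude. The ranks of weighted Lie–Hankel blocks give the exact order needed for nonlinear moment matching.

Only Theorem 1 has explicit constants. The depth $d_0$ and the remaining constants come from Noetherianity and compactness, and the size of $H_d$ is exponential in $d$. Effective versions of these bounds, and the case of unstable nonlinear systems on long horizons, are not settled here.

## Appendix: Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Fix $\pi_0\in\mathcal P$. In the ring of analytic germs at $(0,\pi_0)$, let $\mathfrak a$ be the ideal generated by the components of all $F_\beta$. Finitely many of them generate it. Taylor expansion in $t$ shows that each component of $F$ lies in $\mathfrak a+\mathfrak m^j$ for every $j$. By Krull's theorem, it lies in $\mathfrak a$. Thus, near $(0,\pi_0)$, the function $F$ is a combination of finitely many components of the $F_\beta(\pi)$, with coefficients analytic in $(t,\pi)$.

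By compactness there are $j_0$ and $\tau_1>0$ such that, with $a(\pi)=\max_{|\beta|\le j_0}|F_\beta(\pi)|$,
$$|\partial_t^\beta F(t,\pi)|\le C_\beta\,a(\pi)\qquad\text{for all }\beta,\ |t|\le\tau_1,\ \pi\in\mathcal P.\tag{26}$$

Let $\tau\le1$. By scaling and the equivalence of norms on polynomials of degree at most $j_0$, the Taylor polynomial of $F$ of that degree has maximum at least $c\,\tau^{j_0}a(\pi)$ on $[\tau,2\tau]^k$. For small $\tau$, (26) bounds the remainder there by $C\tau^{j_0+1}a(\pi)$. Hence, for all sufficiently small $\tau$,
$$\max_{t\in[\tau,2\tau]^k}|F(t,\pi)|\ge\tfrac c2\,\tau^{j_0}a(\pi).$$
Combining this with (26) at $t=0$ proves the lemma. ∎

*Proof of Lemma 5.* By (16) and periodic repetition of the switching signal, $\Phi_\sigma(t)$ has spectral radius at most $e^{-\alpha_0t}$. The transition matrices of a subquotient have the same property, since their eigenvalues are among those of $\Phi_\sigma(t)$.

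For each size at most $n$, let $\mathcal K$ be the set of all tuples $(F_q)$ with $\|F_q\|\le\gamma$ that have this spectral property for all $\sigma$ and $t$. The spectral radius is continuous, so $\mathcal K$ is compact.

Fix a tuple in $\mathcal K$, and apply the Berger–Wang theorem to its transition matrices over unit time. There is an integer $t_1$ such that all its transition matrices over time $t_1$ have norm at most $\frac14$. By Gronwall's inequality, the bound $\frac12$ holds for all tuples in a neighborhood. These tuples therefore satisfy a common exponential estimate. Finitely many such neighborhoods cover $\mathcal K$. ∎
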